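\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, algorithm, algpseudocode}
\usepackage[table]{xcolor}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\st}{\cellcolor{black!35}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hspace*{\fill}$\blacksquare$\medskip}

\title{Asymptotically optimal guaranteed tiles for the 2048 game\\ on fields with blocked cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a field of $N$ cells, no strategy for 2048 guarantees a tile above $2^N$. We prove that this exponent is asymptotically attained in the plane if cells may be blocked. For every $\varepsilon>0$ and all sufficiently large $n$, we block cells of the $5\times n$ rectangle so that $N\ge n$ connected cells remain, on which the player reaches a tile of at least $2^{(1-\varepsilon)N}$ however the new 2s and 4s are placed. The question for rectangles without blocked cells remains open.
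\end{abstract}

\section{Introduction}

In Gabriele Cirulli's game 2048, the player swipes all tiles in one of four directions, equal tiles that collide merge, and the computer answers by adding a 2 or a 4. Hardness results for large fields appear in \cite{langerman,mehta}, and the random game on the $4\times3$ field is strongly solved in \cite{kaneko}.

Slizkov \cite{slizkov} studied which tiles are \emph{guaranteed}, that is, reachable whatever the computer does. His computations show that the largest guaranteed tile is 32 on the $2\times5$ field, 128 on the $3\times5$ field, and at least 256 on the $4\times4$ field. We know of no planar field on which more than 256 has been guaranteed.

How far can such results go? A counting argument limits the guaranteed tile on $N$ cells to $2^N$, while the exponents above are only about $N/2$. Das and Paul \cite{das} aim at the largest possible tile, but against one fixed rule for the computer. Eppstein \cite{eppstein} showed that counting gives the exact answer in an abstract game with no geometry and no adversary. He asked for which actual sliding games this analysis is tight or nearly tight.

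We show that it is tight in the exponent, even against an adversary, on suitable planar fields with immovable blocks. Such a block is a feature of the game 1024!, a predecessor of 2048 (see \cite{langerman}). In particular, there is a planar field with blocks on which the 2048 tile is reached with probability exactly 1. Our proof needs the blocks, and the fields are astronomically large, so it says nothing about the $4\times4$ game.

Placing obstacles so that swipes carry out chosen permutations is an idea from the work of Becker et al.\ \cite{becker} on particles under global control. There, nothing merges and nothing is added. Here every swipe costs a new tile, and the computer can use that tile to spoil a planned merge.

\section{Guaranteed reachability}

A \emph{field} is what remains of a rectangle after some cells are blocked by \emph{stones}. A swipe $\sL$, $\sR$, $\sU$ or $\sD$ acts by the usual rules on each maximal horizontal or vertical segment of the field. It is legal if it changes the position. As in \cite{slizkov}, the computer moves first on the empty field. Then, and after every legal swipe, it puts a 2 or a 4 in an empty cell of its choice. The following bound is standard (compare \cite{eppstein}).

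\begin{lemma}\label{lem:upper}
On a field of $N$ cells, no tile above $2^N$ is guaranteed.
\end{lemma}

\pf Let the computer add only 2s. Before a tile $2^{N+1}$ appears, the sum of the tiles must equal $2^{N+1}-2$. This number has $N$ binary ones, so the field is then full of distinct tiles and the game is over. \done

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, stones can be placed in the $5\times n$ rectangle so that the remaining field is connected, has $N$ cells with $n\le N\le2n$, and allows the player to guarantee a tile of at least $2^{(1-\varepsilon)N}$.
\end{theorem}

Most of our field is a loop whose contents can be permuted in long pieces with a bounded number of swipes. A short part of the loop can lift out the tiles lying between two equal tiles, which then merge. Small tiles take few values, so many of them can be merged at once, and this frees more cells than it costs. Merging two large tiles is expensive, but they arise so rarely that we can afford it. In both cases we prepare more merges than the computer can spoil.

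\section{The field}

Fix the parameters
\begin{gather*}
k=280,\qquad z=70k^2,\qquad r=\lceil100z/\varepsilon\rceil,\qquad p=r-10z,\qquad q=p+3z,\\
b=\lfloor n/r\rfloor,\qquad \sigma=\lceil(\log_2n)^2\rceil,\qquad K=2(p-k)b.
\end{gather*}
Throughout, $n$ is large and implied constants depend only on $\varepsilon$. Number the rows from the top. Split the first $rb$ columns into $r$ \emph{bands} of $b$ columns. The \emph{slot} $(i,j)$ consists of the $b$ cells of row $i$ in band $j$. The field has the following parts (Figure~\ref{fig:field}), and all other cells are stones.
\begin{itemize}
\item The \emph{corridor}: slots $(2,4),\dots,(2,r)$.
\item The \emph{store}: the path of $p+6$ slots
\[(3,p),(4,p),(5,p),(5,p-1),\dots,(5,1),(4,1),(3,1),(2,1),(2,2).\]
Its last slot is the \emph{door}.
\item The \emph{bridge}: slots $(1,2),(1,3),(1,4)$.
\item The \emph{pit}: slot $(3,q)$.
\item The \emph{pocket}: the first 20 cells of slot $(3,z+1)$.
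\item The \emph{alcove cells}: certain cells of row 1, described next.
\end{itemize}

\begin{figure}[h]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|c|c|c|}
\hline
1&2&3&4&5&$6,\dots,z$&$z+1$&$\cdots$&$p$&$\cdots$&$q$&$\cdots$&$r$\\
\hline\hline
\st&B&B&B&\st&alcoves&\st&\st&\st&\st&\st&\st&\st\\ \hline
S&door&\st&C&C&C&C&C&C&C&C&C&C\\ \hline
S&\st&\st&\st&\st&\st&pocket&\st&S&\st&pit&\st&\st\\ \hline
S&\st&\st&\st&\st&\st&\st&\st&S&\st&\st&\st&\st\\ \hline
S&S&S&S&S&S&S&S&S&\st&\st&\st&\st\\ \hline
\end{tabular}
\caption{The field by bands: bridge (B), corridor (C), store (S) and stones (grey)}
\label{fig:field}
\end{figure}

A \emph{shape} is an integer sequence $0=\alpha_1<\beta_1<\dots<\alpha_k<\beta_k<\sigma$. Put $e_i=\lfloor(i-1)/7\rfloor$, so that each of $0,\dots,39$ occurs seven times among $e_1,\dots,e_k$. The \emph{stencil} of the shape occupies $\sigma+40$ consecutive columns, numbered from 0. It has alcove cells exactly in the columns strictly between $\alpha_i+e_i$ and $\beta_i+e_i$, for $i=1,\dots,k$. Since $e_i$ is nondecreasing, these $2k$ end columns have no alcove cell. The \emph{library} consists of the stencils of all shapes side by side. Its length $Q$ satisfies $\sigma^2\le Q\le(\sigma+40)\sigma^{2k}$, so it is polylogarithmic in $n$.

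Let $d_i=2kb(1-\frac1{8k})^i$ and $w_i=\lfloor d_i/(4k)\rfloor$, and let $I=O(\log n)$ be the least index with $d_I\le\sigma$. We place alcove cells in three groups.
\begin{enumerate}
\item From the start of band 6, as many consecutive libraries as fit in bands 6 and 7.
\item From the start of band $3k$, for $i=0,\dots,I-1$ in turn, a run of $w_i$ alcove cells, called \emph{alcove $i$}, followed by $\lceil3d_i\rceil+2\sigma Q$ stones.
\item Directly after these, $\sigma$ consecutive libraries.
\end{enumerate}
The last two groups take at most $4\sum_id_i+o(b)\le64k^2b+o(b)$ columns, so they end before band $z-1$.

The field is connected, and $n\le(r+p)b\le N\le(r+p+z+7)b\le2rb$. Also $2rb-K\le21zb$, so $K\ge(1-\varepsilon)N$. It remains to guarantee the tile $2^K$.

\section{Moving the tiles}

The player plays in \emph{rounds} of three kinds:
\[
\text{a \emph{push} } \sR\sD\sR\sU\sL,\qquad
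\text{a \emph{step} } \sD\,\sR\sD\sR\sU\sL,\qquad
\text{a \emph{shot} } \sU\sL\,(\sD\,\sR\sD\sR\sU\sL)^2 .
\]
A swipe that would change nothing is omitted, and no tile is added for it. A \emph{checkpoint} is the moment between two rounds. The \emph{train} at a checkpoint consists of the tiles that the last $\sL$ packed at the left end of the corridor. Our strategy will obey two conditions.
\begin{itemize}
\item[(C1)] The field never holds more than $(2p+z+7)b$ tiles.
\item[(C2)] The first round is a step. Pushes come at most two in a row and are followed by a step. A push is played only when the store and the bridge together hold at least $(p+4)b$ tiles.
\end{itemize}
All remaining lemmas assume that these conditions have held so far. The four lemmas of this section are proved in the Appendix.

\begin{lemma}\label{lem:tidy}
The corridor never holds more than $(p+2z)b$ tiles. At a checkpoint, there are at most 5 tiles in the alcove cells and the pocket together, at most 3 in the door, and at most $b+15$ on the bridge. After a step or a shot, the bridge holds at most $b+5$ tiles, and a swipe $\sD$ would leave at most 9 there.

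In a step, and in a shot that begins with the train covering band 4, the net flow of tiles from the bridge to the corridor is at most $O(1)$.
\end{lemma}

An \emph{action} is a sequence of rounds, of at most $zb$ swipes in total, that starts with at least $(2p+5)b$ tiles on the field and opens with $\sigma$ steps. We break it off, as a success, at the first checkpoint with fewer tiles than at its start. In analysing an action we may therefore assume that this does not happen, and we do so in Lemmas~\ref{lem:ready}--\ref{lem:motion}. Thus, at every checkpoint of an action,
\begin{equation}\label{eq:merges}
\text{the action has made no more merges than swipes.}
\end{equation}

The \emph{ring} is the following list of $2p+2$ slots:
\[
(2,p-1),\dots,(2,4),\ (1,2),\ (2,1),(3,1),(4,1),\ (5,1),\dots,(5,p),\ (4,p),(3,p).
\]
A checkpoint of an action is \emph{ready} if it comes within the first $O(\sigma)$ swipes, follows a step or a shot, and the ring and the pit have only $O(\sigma)$ empty cells.

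\begin{lemma}\label{lem:ready}
The checkpoint after the opening $\sigma$ steps is ready. So are the checkpoints after any $O(1)$ further shots, and during these shots only $O(\sigma)$ tiles enter the store through band $p$.
\end{lemma}

\begin{lemma}\label{lem:perm}
Given a ready checkpoint and a permutation of the ring slots, there is a sequence of $O(1)$ pushes and steps that obeys \textup{(C2)}, ends at a ready checkpoint, and takes all but $O(\sigma)$ tiles of the ring, unmerged, to the slots prescribed by the permutation.
\end{lemma}

Two equal train tiles in bands $5,\dots,z-1$ are \emph{framed} if their columns have no alcove cell, while every column between them has one.

\begin{lemma}\label{lem:motion}
Consider steps and shots of an action that do not directly follow a push. In \textup{(a)--(c)}, consider train tiles that lie before band $z$ at the start of each round and do not merge.
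\begin{enumerate}
\item[(a)] In a step, these tiles stay in the corridor, nothing is inserted between them, and the column of each grows by at most 40.
\item[(b)] In a shot, those beyond band 4 with no alcove cell above them stay in the corridor. If two of them have $a$ alcove cells between them, their distance drops by at least $a-6$. If one has $A$ alcove cells to its right, its column grows by at most $A+O(1)$.
\item[(c)] If a ready checkpoint is followed by $j$ steps and $O(\log n)$ shots, in any order, the column of a tile that stays in the corridor grows by at least $9j-O(\sigma)$.
\item[(d)] Among any disjoint pairs that are framed when a shot begins, all but at most 6 have a tile that merges during the shot.
\end{enumerate}
\end{lemma}

A \emph{cluster} is a sequence of train tiles $x_1,y_1,\dots,x_k,y_k$, listed from left to right, with $x_i$ equal in value to $y_i$. Its \emph{span} is the number of columns from $x_1$ to $y_k$ inclusive. If the span is at most $\sigma$, the distances of its tiles from $x_1$ form a shape. Suppose that steps carry such a cluster, with its shape unchanged, towards the stencil of that shape. By (a), $x_1$ cannot jump over columns $0,\dots,39$ of the stencil. When it stands in column $e$ of this range, the seven pairs with $e_i=e$ are framed. By (d), the computer can spoil only six.

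\section{Lower bound on the guaranteed tile}

Let $\Theta$ be the least power of two with $\Theta\ge24n^2$. A tile is \emph{large} if its value is at least $\Theta$, and \emph{small} otherwise.

\begin{lemma}\label{lem:small}
Suppose a checkpoint has at least $(2p+5)b$ tiles, at least $b-1$ of them small. Then an action of $O(Q)$ swipes reduces the number of tiles.
\end{lemma}

\pf After the opening steps, $b-O(\sigma)$ small tiles remain. We first bring $\Omega(n)$ of them into the ring. Call a tile \emph{far} if it lies in the pit, or in the corridor in band $p$ or later. All but $O(1)$ tiles are far or in the ring, so nothing is needed unless at least $b/2$ small tiles are far.

In that case, mark these tiles and play $3z$ shots. By Lemma~\ref{lem:tidy}, at a checkpoint at most $(2z+4)b$ corridor tiles are far, and the train ends before band $q$. Each shot therefore lifts $b-O(\sigma)$ tiles out of the pit and attaches them to the right end of the train. A train tile falls into the pit only after a swipe $\sR$, and only if it has at least $(r-q)b=7zb$ tiles on its right. A marked tile never has more than $(2z+4)b+3z(b+14)<7zb$ there. So, apart from the $O(\sigma)$ that merge or enter the store, the marked tiles end in the corridor with at least $(3z-1)b-O(\sigma)$ tiles on their right. They are then in the ring.

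Some ring slot now holds $\Omega(n)$ small tiles. Move it to $(2,6)$ by Lemma~\ref{lem:perm}, and cut band 6 into intervals of $\sigma$ columns. There are fewer than $\kappa=\log_2\Theta$ small values. An interval with $k\kappa$ small tiles thus contains a cluster: split them into $k$ consecutive groups of $\kappa$ and take an equal pair from each. The other intervals contain $O(n\kappa/\sigma)=o(n)$ small tiles in all. Hence $\Omega(n/\sigma)$ intervals contain a cluster.

Play steps until at least $\sqrt n$ disjoint pairs are framed. This takes at most $Q$ steps. Indeed, in $Q$ steps only $O(Q)$ of the intervals are touched by a merge, by \eqref{eq:merges}. Every other cluster keeps its shape and advances by at least $Q$ columns, by Lemma~\ref{lem:motion}(a,c). It thus meets its stencil and has a framed pair at one of these $Q+1$ checkpoints. Some checkpoint therefore has $\Omega(n/(\sigma Q))>\sqrt n$ disjoint framed pairs.

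Now play a shot. It makes at least $(\sqrt n-6)/2$ merges, while the whole action adds only $O(Q)$ tiles. \done

\begin{lemma}\label{lem:large}
Suppose a checkpoint has at least $(2p+5)b$ tiles, at most $2b$ of them small. Then there is an action that reduces the number of tiles, or merges two large tiles, or ends with a tile of at least $2^K$.
\end{lemma}

\pf We stop at the first checkpoint where one of these goals is met. So assume that large tiles do not merge and that all tiles are below $2^K$.

\textit{Forming a cluster.} After the opening steps, we choose $k$ disjoint sets of one or two ring slots, each containing $\Omega(n)$ disjoint pairs of equal large tiles. This can be done greedily. With at most $2k-2$ slots taken, the others hold at least
\[(2p+4-2k)b-2b-O(\sigma)=K+2b-O(\sigma)\]
large tiles, of fewer than $K$ values. These contain $b-O(\sigma)$ disjoint equal pairs, and there are only $O(1)$ choices of the next set.

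By Lemma~\ref{lem:perm}, arrange the chosen sets one after another in the corridor, starting at band 4. At least one pair from each set arrives as prescribed. We obtain a cluster of large tiles with span at most $d_0=2kb$, lying to the left of alcove 0.

\textit{Shrinking the cluster.} Suppose that $i<I$, the span is at most $d_i$, and the cluster lies to the left of alcove $i$. Let $c$ be the last column of that alcove. We make the span at most $d_{i+1}$, keeping the cluster to the left of the next alcove, or of the final libraries if $i=I-1$.

If the span exceeds $d_{i+1}$, some consecutive cluster tiles $x,y$ have at least $d_{i+1}/(2k)-1$ tiles between them. Play steps until the span is at most $d_{i+1}$ or $y$ is beyond column $c$. In either case $y$ is in column at most $c+40$, and in the first case we are done. Otherwise at least $w_i+40$ tiles still separate $x$ from $y$, because $d_i>\sigma$ is large and so
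\[\frac{d_{i+1}}{2k}-1-(w_i+40)\ \ge\ \frac{d_i}{8k}\ =\ d_i-d_{i+1}.\]
Thus alcove $i$ lies strictly between $x$ and $y$. By the spacing of the alcoves, no cluster tile is under an alcove cell. Play a shot. By Lemma~\ref{lem:motion}(b), the span drops by at least $w_i-6\ge d_i-d_{i+1}$. Since $\sum_{j>i}w_j\le2d_i$, the last cluster tile ends in a column at most
\[c+40+d_i+2d_i+\sigma Q+O(1)\ \le\ c+3d_i+2\sigma Q,\]
as required.

\textit{Merging.} The span is now at most $\sigma$. Play steps until seven pairs of the cluster are framed. Each change of shape lowers the span, so there are fewer than $\sigma$ changes. For each of the $\sigma$ final libraries, consider the period from the first checkpoint with $x_1$ in that library to the first with $x_1$ beyond it. In one of these periods the shape is constant, and in that period the cluster meets its stencil. A shot then merges a large tile, by Lemma~\ref{lem:motion}(d).

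Throughout, $x_1$ stays before band $z$. By Lemma~\ref{lem:motion}(c), the last two stages use at most $zb/9+O(\sigma)$ steps in total. So every wait ends, and the action has at most $\frac23zb+O(\sigma)\le zb$ swipes. \done

Let $M$ be the number of tiles and let $\Psi=\sum\min(1,v/\Theta)$, where $v$ runs over their values. A new tile raises $\Psi$ by at most $4/\Theta$. A merge of small tiles preserves $\Psi$, and a merge of large tiles lowers it by 1. The number of small tiles lies between $M-\Psi$ and $2(M-\Psi)$. The player follows Algorithm~\ref{alg:strategy}.

\begin{algorithm}
\begin{algorithmic}
\While{all tiles are below $2^K$}
  \If{$M\ge(2p+6)b$}
    \State play the action of Lemma~\ref{lem:small}
  \ElsIf{$\Psi\ge(2p+5)b$}
    \State play the action of Lemma~\ref{lem:large}
  \Else
    \State play one step
  \EndIf
\EndWhile
\end{algorithmic}
\caption{The player's strategy}
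\label{alg:strategy}
\end{algorithm}

\noindent\textit{Proof of Theorem~\ref{thm:main}.} We check by induction on time that the strategy is well defined and obeys (C1) and (C2).

In the second branch, $M\ge\Psi\ge(2p+5)b$ and $2(M-\Psi)<2b$, so Lemma~\ref{lem:large} applies. In the first branch, Lemma~\ref{lem:small} applies provided that $\Psi\le(2p+5)b+1$. To prove this bound, divide the play into periods, ending a period after each iteration that takes the third branch or merges large tiles. Every other completed iteration lowers $M$ or wins the game, and $M\le2n$. So a period has at most $2n+1$ iterations and at most $3n^2$ swipes. Its new tiles raise $\Psi$ by at most $1/2$. A period that ends with a large merge therefore lowers $\Psi$ overall. One that ends in the third branch leaves $\Psi\le(2p+5)b+1/2$. Hence every period starts with $\Psi\le(2p+5)b+1/2$, and the bound follows.

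The second and third branches start with $M<(2p+6)b$ and add at most $zb$ tiles. The first adds $O(Q)\le b$ tiles and ends with fewer than it began with. This gives (C1). Pushes occur only within Lemma~\ref{lem:perm}, and every iteration begins with a step, which gives (C2).

By (C1), the connected field always has an empty cell as well as a tile, so some swipe is legal. Every round tries all four directions and thus contains a legal swipe. The sum of the tiles therefore grows in every round, and a tile of at least $2^K$ must appear. \done

\section{Future work}

The main open problem is to remove the stones. We do not know whether the guaranteed tile is even unbounded on ordinary planar rectangles. Theorem~\ref{thm:main} shows that an upper bound of $2^{(1-c)N}$ for large rectangles, with $c>0$ fixed, would have to use more than planarity, connectedness and a bounded number of rows.

Two quantitative questions remain for fields with stones. Can the tile $2^{N-O(1)}$ be guaranteed for arbitrarily large $N$? And how small can a field be on which 2048 is guaranteed? The exhaustive method of \cite{slizkov} applies to fields with stones and could show whether they already help at small sizes.

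\appendix

\section{Proof of Lemma~\ref{lem:tidy}}

Let $T$ count the tiles outside the store and the bridge. We use induction on rounds, adding the claim that $T\le(p+z+20)b$ at every checkpoint. A vertical swipe raises $T$ by at most $b$, through band $p$ for $\sU$ and through band 4 for $\sD$. A round has at most 7 vertical swipes and 14 new tiles, so its increases of $T$ total at most $8b$. Thus $T\le(p+2z)b$ throughout the next round. In particular, every $\sR$ clears the corridor in bands $4,\dots,z+1$.

\textit{Alcove cells and pocket.} Every round ends with the swipes $\sR\sD\sR\sU\sL$. Let $t_1,\dots,t_5$ be the tiles added after them. The $\sD$ empties the alcove cells, except possibly one above $t_1$. The $\sU$ empties the pocket, except possibly one cell below $t_3$, and it can lift only $t_3$ into an alcove cell. Each $t_i$ thus accounts for at most one tile left in these places.

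\textit{Bridge and door.} Suppose the bridge holds at most $b+e$ tiles before these five swipes, where $0\le e\le16$. After $\sR\sD$ at most $e+1$ remain, and the next $\sR$ moves them out of band 2. So $\sU$ empties the door, except possibly one cell below $t_3$. The horizontal segment containing the door then holds at most $b+1$ tiles. After $\sL$ and $t_5$, the door holds at most 3 tiles and the bridge at most $b+e+5$.

Suppose a step starts with at most $b+e$ tiles on the bridge, where $0\le e\le21$. All but one of them are packed to the left, and the door holds at most 3. The first $\sD$ therefore leaves at most $e+4$ on the bridge. The step passes $O(1)$ tiles to the corridor and ends with at most $b+5$ on the bridge. The latter also holds for the first step of the game. Two pushes raise this bound to $b+15$.

A shot starts with at most $b+5$ tiles on the bridge. Its first $\sU$ adds at most $b+3$, including at least $b-1$ from the train if the train covers band 4. Before the first $\sD$, the bridge holds at most $2b+10$ tiles and the door at most 5. After that $\sD$ and the next new tile, the bridge holds at most $b+16$. So the first of the two steps inside the shot passes at most $b+O(1)$ tiles to the corridor and leaves at most $b+21$ on the bridge. The previous paragraph applies to the second.

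\textit{The bound on $T$.} We may assume that the round starts with $T>(p+z+12)b$. By (C1), the store and the bridge hold fewer than $(p-5)b$ tiles, so by (C2) the round is not a push. If the corridor ever holds fewer than $(p-3)b$ tiles during the round, then $T\le(p+z)b$ at that moment, and the claim follows. Otherwise its tiles cover band $p$ at every vertical swipe, and nothing rises out of the store there. Row 5 has more than $b$ empty cells, so slot $(5,p)$ holds at most one tile at the first $\sD$. That swipe takes at least $b-1$ tiles from the corridor. New tiles and the net flow from the bridge add only $O(1)$, so $T$ decreases. \done

\section{Proof of Lemma~\ref{lem:ready}}

We start with facts that are also used in the next two proofs. At a checkpoint of an action, Lemma~\ref{lem:tidy} leaves at most $(p+7)b+24$ tiles outside the train. So the train covers bands $4,\dots,p$. Within a round, the corridor loses fewer than $(z+10)b$ tiles to other parts of the field and at most $zb$ to merges. It thus always holds at least $(p-3z)b$ tiles. Consequently:
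\begin{itemize}
\item[$(*)$] After $\sL$, the corridor tiles cover bands $4,\dots,z+1$. After $\sR$, they cover bands $p$ and $q$, and the first $zb$ of them lie strictly between bands $z+1$ and $p$. No tile rises from the store into the corridor, except by merging with a corridor tile.
\end{itemize}

Let $\zeta_i$ be the number of empty cells in the store just after the second $\sR$ of step $i$. The store consists of six horizontal segments, so one of them has at least $\zeta_i/6$ empty cells, all at its left end. That end is in band 1 or band $p$. Hence at least $\min(b,\zeta_i/6)$ columns of one of these bands contain an empty cell.

The next $\sU$ empties row 5 in those columns, $\sL$ gathers the empty cells of row 5 at its right end, and $\sD$ pulls train tiles into the store above them. New tiles interfere in at most three columns. All but $O(1)$ of the tiles lifted from the door return to it or merge. So
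\[\zeta_{i+1}\le\zeta_i-\min(b,\zeta_i/6)+\mu_i+O(1),\]
where $\mu_i$ counts the merges in between. By \eqref{eq:merges}, $\sum\mu_i\le6\sigma$. Since $\zeta_1=O(b)$ and $\sigma/\log n\to\infty$, we get $\zeta_\sigma=O(\sigma)$.

At the next checkpoint, the store and the bridge hold $(p+6)b-O(\sigma)$ tiles. By Lemma~\ref{lem:tidy}, all but $O(1)$ of them lie in the $p+6$ ring slots outside the corridor. The train covers the other ring slots. The second $\sD$ of the last step filled the pit, which has since lost tiles only by merges. So the checkpoint is ready.

In $O(1)$ further shots, the store and the bridge lose $O(\sigma)$ tiles by merges and at most $O(1)$ net through band 4. The same argument shows that these checkpoints are ready. The two parts hold at most $(p+6)b+8$ tiles after a shot, so only $O(\sigma)$ can have entered through band $p$. \done

\section{Proof of Lemma~\ref{lem:perm}}

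\textit{The ideal process.} Replace the alcove cells and the pocket by stones, and let tiles slide with no merges and no new tiles. Start with the ring and the pit full, a train of the same length as the real one, and no other tiles. Let $B_1,\dots,B_m$ be the contents of the ring slots in the listed order, where $m=2p+2$.

A push takes the contents of $(1,2)$ to the front of the train, so that $B_1$ ends in band $p$. It also advances the contents of the ring slots from $(2,1)$ to $(5,p)$ by one position, leaving $(5,p)$ empty. The first $\sD$ of a following step moves band $p$ down by one row. That step also lowers the contents of $(1,2)$ into the door and lifts them back. So a push and a step produce the order
\[B_2,\dots,B_m,B_1.\]

After two pushes, $B_2$ is in band $p$, $B_1$ is in band $p+1$, and the empty ring slots are $(4,1)$ and $(5,p)$. One step takes $B_2$ into the store and leaves only $(5,p)$ empty in the ring. A second step takes in $B_1$. Nothing overtakes anything in the store or on the bridge, so the order is
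\[B_3,\dots,B_m,B_2,B_1.\]
The first operation is a cyclic shift, and the second differs from its square by an adjacent transposition. Every permutation is therefore a product of $O(1)$ such operations. The player plays the corresponding rounds.

\textit{The real process.} Ignore the tiles in alcove cells and in the pocket. Regard a tile that moves there as deleted, and one that comes from there, or is new, as inserted. Regard a merge as the deletion of one of its two tiles just before the swipe. The real process then consists of slides and $O(\sigma)$ deletions and insertions, by \eqref{eq:merges} and Lemma~\ref{lem:tidy}.

Match each real tile at the start with the ideal tile in the same cell, if there is one. Unmatch a tile when it merges or is deleted. We claim that after each swipe, allowing further unmatching, there is a $\lambda=O(\sigma)$ with the following properties: each process has at most $\lambda$ unmatched tiles, and matched tiles lie in the same row at most $\lambda$ columns apart. They then lie in the same horizontal segment, since $\lambda<b$. There are only $O(1)$ swipes, so it suffices to show that a slide increases $\lambda$ by at most a constant factor.

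After a horizontal slide, the position of a tile is determined by its rank in its segment. The ranks of two matched tiles differ only through unmatched tiles and tiles within $2\lambda$ columns of them. So they differ by $O(\lambda)$.

For a vertical slide, note that the ideal tiles occupy $O(1)$ intervals in each row. A real tile outside these intervals is unmatched or within $\lambda$ of an endpoint. The two totals differ by at most $\lambda$, so the two sets of occupied cells differ in $O(\lambda)$ cells. Unmatch the real tiles in the columns of these cells, and those within $\lambda$ columns of an endpoint or a band boundary. This affects $O(\lambda)$ tiles. Each remaining tile and its partner lie in columns with the same pattern of stones and occupied cells, so they move to the same row. This proves the claim.

All but $O(\sigma)$ tiles thus end in the same slot as their partners, and the last checkpoint is ready. Before each push, the ideal store and bridge hold at least $(p+5)b$ tiles, so the real ones hold at least $(p+4)b$. Hence (C2) holds. \done

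\section{Proof of Lemma~\ref{lem:motion}}

(a) There is no cell directly below the corridor before band $z+1$, so the first $\sD$ makes no gap in this part of the train. By $(*)$, at the other two vertical swipes these tiles have stones above and below them. They therefore stay packed in the corridor. The tiles arriving on their left number at most 20 from the pocket, 5 from alcove cells, 9 from the bridge and 5 new ones, which is fewer than 40.

(b) The first $\sU$ removes from the corridor all but at most 5 of the tiles below alcove cells. The computer fills at most one vacated cell, and then $\sL$ closes the gaps. As in (a), nothing is inserted between the tiles considered after that. This proves the claim about distance. The tiles newly on the left of a given tile are at most $A$ lifted from its right, $O(1)$ others from the pocket, the alcove cells and the computer, and those from the bridge. The net flow from the bridge is at most $O(1)$ by Lemma~\ref{lem:tidy}.

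(c) Let $\rho$ count the tiles that are in the pit or in the corridor to the right of the given tile. By $(*)$, only new tiles increase $\rho$. In a step, at least 15 of the counted tiles drop into the pocket and at most 6 are added. A shot adds at most 14. So $\rho$ decreases by at least $9j-O(\log n)$.

The number of tiles outside the corridor and the pit starts at $(p+6)b-O(\sigma)$ or more, and ends at $(p+6)b+13$ or less. The total number of tiles falls by at most $O(\sigma)$, because it stays at least its value at the start of the action, which was $O(\sigma)$ swipes before the ready checkpoint. The number of corridor tiles to the left of the given tile therefore grows by at least $9j-O(\sigma)$.

(d) At most 5 of the pairs have a tile in an alcove cell between them, and the tile added after the first $\sU$ lies between at most one more pair. For every other pair, the corridor between its two tiles is empty when $\sL$ is played. The two tiles are equal, so at least one of them merges. \done

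\end{document}
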